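# Short linear descriptions of Krylov iterates cost a matrix multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $n\times n$ matrix $A$ and $k\le n$, the iterate $A^ku$ can be obtained by $k$ matrix-vector products, or in the time of matrix multiplication by the algorithm of Neiger, Pernet and Villard. We prove lower bounds against intermediate methods, over any infinite field. The plain iteration describes $u\mapsto A^ku$ by a linear system with $(k-1)n$ unknowns, whose coefficients are free to compute. We show that for some constant $\varepsilon>0$ and all $3\le k\le n$, computing *any* such system with at most $\varepsilon kn$ unknowns takes $\Omega(n^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication. Hence arbitrary preprocessing of $A$, followed by dense $n\times n$ matrix-vector products, costs $\Omega(\min(kn^2,n^\omega))$, which is tight up to a factor $n^{o(1)}$. Saving a single product is already expensive: for $k\le n/128$, writing $A^k$ as a product of $k-1$ matrices of size $n\times n$ takes $\Omega(n^\omega/k^2)$ operations. We also prove the bound $\Omega(\min(kn^2,n^\omega))$ for homogeneous noncommutative circuits. Finally, for $k+1\le n/72$, an algebraic algorithm that reads $A$ row by row and stores $S$ field elements needs $\Omega(\min(k,n^2/S))$ passes. The complexity of $A^ku$ for unrestricted algorithms remains open.

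**Keywords.** Krylov iteration; lower bounds; border rank.

## 1 Introduction

We study the cost of short Krylov sequences. Given $A\in\mathbb F^{n\times n}$, $u\in\mathbb F^n$ and $k\le n$, the task is to compute $Au,\dots,A^ku$, or only $A^ku$. Keller-Gehrig [11] did this with logarithmically many matrix products. Neiger, Pernet and Villard [16] removed the logarithm for every feasible matrix multiplication exponent above 2. Their cost does not decrease with $k$, so the resulting bound is
$$\min\bigl(O(kn^2),\ n^{\omega+o(1)}\bigr). \tag{1}$$

The two terms meet at $k=n^{\omega-2}$. This is below $n^{0.372}$ [2], and at most $n^{1/4}$ over $\mathbb C$ according to the preprint [18]. In contrast, multiplying $A$ by $k$ unrelated vectors takes only $n^{2+o(1)}k^{\omega-2}$ operations. One may therefore hope for a version of [16] that is sensitive to $k$, in which a cheap partial compression of $A$ saves part of the iteration.

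Our main result excludes this for a large class of compressions. A *realization of order $W$* of $A^k$ consists of matrices $D,C,M,N$, with $M$ invertible of size $W\times W$, such that
$$A^k=D+CM^{-1}N. \tag{2}$$
Thus $A^ku=Du+Cy$, where $y$ solves $My=Nu$. The plain iteration has unknowns $Au,\dots,A^{k-1}u$. It gives a realization of order $(k-1)n$ without any arithmetic. Repeated squaring, baby steps and giant steps, and the Frobenius form all give smaller orders, at the price of matrix products.

We prove that this price is necessary. For $3\le k\le n$, every algorithm that outputs a realization of order at most $\varepsilon kn$ uses $\Omega(n^\omega)$ operations (Theorem 3.2). No restriction is placed on how the realization is computed. Consequently (1) is optimal, up to $n^{o(1)}$, among methods that preprocess $A$ and then apply dense $n\times n$ matrices to vectors (Corollary 3.3). For these methods, $n^{\omega-2}$ steps are essentially as costly as $n$ steps.

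Three further results address other ways of trying to improve (1).

* **Fewer rounds.** Suppose that all $k$ iterates are obtained in $J<k$ rounds of multiplication by precomputed matrices, with $W$ rows in total, where $kn\le W\le n^2/128$. If $J$ and $W/(kn)$ are $n^{o(1)}$, then the precomputation costs $n^{\omega-o(1)}$ (Theorem 4.1).
* **Homogeneous noncommutative circuits.** These need $\Omega(\min(kn^2,n^\omega))$ products, with no assumption of density or on the number of intermediate values (Theorem 5.1).
* **Streaming.** For $k+1\le n/72$, reading $A$ by rows with a memory of $S$ field elements requires $\Omega(\min(k,n^2/S))$ passes. This is tight for generic $A$ once $S$ exceeds a constant multiple of $n$ (Section 5.2).

We do not prove that (1) is optimal for all algorithms. A commutative algorithm with random access to $A$, which applies many sparse maps one after another, escapes these results. For unrestricted algorithms we only have the weaker bound of Remark 3.4.

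*Overview of the approach.* A realization does not give access to $A^k$ without further matrix products, so a direct reduction would be circular. Instead we apply it to a block of about $n/k$ vectors and freeze the unknowns at their values for one matrix. The residuals of the frozen system are linear combinations of values already computed. Along directions in which these residuals are stationary, the third derivative of $A^k$ on this block has small tensor rank. If there are few unknowns, these directions form a subspace of small codimension, and the third derivative on that subspace still contains a large matrix product. The bounds on rounds and passes use second derivatives, and freeze the unknowns one stage at a time.

*Earlier lower bounds.* Extracting matrix products from derivatives goes back to Strassen [20] and to Baur and Strassen [4]. The closest work is that of Bürgisser, Karpinski and Lickteig [7]. They use derivations to prove hardness for problems with many valid outputs, such as kernel bases and rewriting a product of three unrelated matrices as a product of two. In the latter problem the output has fewer parameters than the input, whereas a realization of $A^k$ may have far more parameters than $A$. Writing a polynomial as a short sum of products is a standard step for branching programs [13]. The use of Borel's theorem for border rank is taken from Landsberg and Michałek [14].

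Over $(\min,+)$, Kociumaka and Polak [12] prove that the plain iteration is optimal under the APSP hypothesis. Lower bounds for noncommutative circuits are known for other polynomials, both in the homogeneous case [8] and in general [19, 21]. Our streaming proof follows the pattern of pointer chasing [17, 3], with mixed derivatives in the role they have in Abelson's work [1]. Langberg et al. [15] treat a chain of distinct matrices over $\mathbb F_2$ on a line network by an entropy argument. Algorithms that save passes for sparse matrices are given in [10].

*Computational model.* The field $\mathbb F$ is infinite. The results thus also apply to algorithms over finite fields that remain correct over infinite extensions, as those of [16] do. Except in Section 5.1, an algorithm is a finite computation tree with field operations, constants and zero tests. Its *cost* is the worst-case number of nonscalar multiplications and divisions; linear combinations are free.

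All inputs in some nonempty Zariski open set follow the same path. This *generic path* is a straight-line program, and its correctness is an identity of rational functions. We use only this path, so correctness on a dense set of inputs suffices. The identity persists over the algebraic closure, and $\omega$ is invariant under field extension [6, Chap. 15]. In the lower bound proofs we therefore take $\mathbb F$ algebraically closed.

*Notation.* Unlike in [16], $\omega$ is the infimum of the feasible exponents. We write $d^rf(v_1,\dots,v_r)$ for the iterated directional derivative of $f$ at a specified point; this makes sense in every characteristic. Matrix units are denoted by $E_{ia}$. Matrices are paired by $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf T}Y)$, and tuples of matrices by summing these pairings. Orthogonal complements refer to this pairing.

## 2 Border rank, derivatives

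This section collects three classical facts and derives the tools used afterwards.

### 2.1 Border rank

The *rank* of a trilinear form is the least number of products of three linear forms, one in each argument, that sum to it. Its *border rank* is at most $r$ if it lies in the Zariski closure of the forms of rank at most $r$. Restricting the arguments to subspaces increases neither quantity. Let $\underline R(a,b,c)$ be the border rank of $\operatorname{tr}(zvw)$ for matrices of sizes $a\times b$, $b\times c$ and $c\times a$. It is symmetric in $a,b,c$.

**(F1)** Bini's inequality: $\underline R(a,b,c)\ge(abc)^{\omega/3}$ [6, Chap. 15 and 20].

**(F2)** Fix the dimensions of three subspaces. The tuples $(T,\mathcal V_1,\mathcal V_2,\mathcal V_3)$ such that $T$ has border rank at most $r$ on $\mathcal V_1\times\mathcal V_2\times\mathcal V_3$ form a closed set. Indeed, locally on a Grassmannian one can choose bases that depend regularly on the subspace. Moreover Grassmannians are projective, so forgetting the subspaces sends closed sets to closed sets.

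**(F3)** Borel's theorem: a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point [5, Thm. 10.4].

Matrix multiplication remains hard under a limited number of linear constraints.

**Lemma 2.1.** *Let $\mathcal V_1,\mathcal V_2,\mathcal V_3\subseteq\mathbb F^{3h\times3h}$ each have codimension less than $h^2$. Then $\operatorname{tr}(zvw)$ has border rank at least $h^\omega$ on $\mathcal V_1\times\mathcal V_2\times\mathcal V_3$.*

*Proof.* Let $r$ be this border rank. By (F2), the triples of subspaces of the same dimensions on which the border rank is at most $r$ form a nonempty projective variety. Triples of invertible upper triangular matrices act on it through
$$(z,v,w)\mapsto(g_1zg_2^{-1},\ g_2vg_3^{-1},\ g_3wg_1^{-1}).$$
By (F3) we may assume that our triple is fixed. By linearity, each $\mathcal V_j$ is then stable under left and right multiplication by all upper triangular matrices.

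By the codimension bound, $\mathcal V_j$ contains a nonzero matrix $X$ supported in the lower left $h\times h$ corner. Say $x_{ia}\ne0$, with $i>2h$ and $a\le h$. For $h<i',a'\le2h$ we get $x_{ia}E_{i'a'}=E_{i'i}XE_{aa'}\in\mathcal V_j$. So each $\mathcal V_j$ contains all matrices supported in the central $h\times h$ block. Hence $r\ge\underline R(h,h,h)\ge h^\omega$. ∎

### 2.2 Derivatives

The next lemma is a form of Strassen's truncation argument [20].

**Lemma 2.2.** *Consider a straight-line program of cost $s$, and a point at which it does not divide by zero. There is a space $\mathcal S$, spanned by at most $2s$ bilinear forms of rank one, such that $d^2f\in\mathcal S$ for every computed value $f$. Let $\mathcal C$ be spanned by the forms*
$$\lambda(z)\sigma(v,w),\quad \lambda(v)\sigma(z,w),\quad \lambda(w)\sigma(z,v),$$
*where $\lambda$ is any linear form and $\sigma\in\mathcal S$. Then $d^3f\in\mathcal C$ for every computed value $f$, and every element of $\mathcal C$ has rank at most $6s$.*

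*Proof.* Each nonscalar step gives a relation $f_3=f_1f_2$. The new value is $f_3$ for a multiplication. It is $f_1$ for a division, in which case $f_2$ is nonzero at the point. Let $\mathcal S$ be spanned by the forms $df_1(v)df_2(w)$ and $df_2(v)df_1(w)$ over all these steps. Leibniz's rule gives
$$d^2f_3\equiv f_1\,d^2f_2+f_2\,d^2f_1 \pmod{\mathcal S},$$
and the first claim follows by induction. Given that claim, the same congruence holds for $d^3$ modulo $\mathcal C$, and a second induction applies.

For the rank bound, group the terms of each of the three types according to the generators of $\mathcal S$. ∎

We will also differentiate linear relations whose coefficients are not computed by the program. The next lemma shows that the derivatives of these coefficients can be ignored.

**Lemma 2.3.** *Let $\Gamma$ be a matrix of rational functions. Consider a point at which $\Gamma$ is defined and has its generic rank. If $\mu^{\mathsf T}\Gamma=0$ and $\Gamma v=0$ at this point, then $\mu^{\mathsf T}d\Gamma(w)\,v=0$ for every direction $w$.*

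*Proof.* After constant changes of bases, $\Gamma=\operatorname{diag}(I,0)$ at the point. In the corresponding block decomposition, the rank assumption gives the identity $\Gamma_{22}=\Gamma_{21}\Gamma_{11}^{-1}\Gamma_{12}$. Both $\Gamma_{21}$ and $\Gamma_{12}$ vanish at the point, so $d\Gamma_{22}=0$ there. Both $\mu$ and $v$ are supported on the second block. ∎

## 3 Small realizations via third derivatives

We first exhibit one matrix at which the third derivative of $A^k$, tested on few vectors, contains a full matrix product. We then show that a small realization bounds the border rank of this derivative, on a large subspace, at every matrix.

### 3.1 A matrix product inside a power

**Lemma 3.1.** *Let $1\le\ell\le k-2$ and $2\ell m+2a\le n$. There are $U,V\in\mathbb F^{n\times m}$ and $A_*\in\mathbb F^{n\times n}$ such that the polynomial $F(A)=\operatorname{tr}(V^{\mathsf T}A^kU)$ satisfies*
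$$d^3F(z,v,w)=\operatorname{tr}(zvw)\quad\text{at }A_*,$$
*when $z,v,w$ range over three disjoint blocks of sizes $\ell m\times a$, $a\times a$ and $a\times\ell m$.*

*Proof.* Split $I_{\ell m}$ into blocks of $m$ columns $P_0,\dots,P_{\ell-1}$. Let $Z$ be the nilpotent shift and $Z'$ the cyclic shift on these blocks. Both send $P_i$ to $P_{i+1}$ for $i<\ell-1$, while $ZP_{\ell-1}=0$ and $Z'P_{\ell-1}=P_0$. Consider the following matrix, padded with zeros to size $n$:
$$A=\begin{bmatrix}Z&0&0&0\\ w&0&0&0\\ 0&v&0&0\\ 0&0&z&Z'\end{bmatrix}.$$
Let $A_*$ be its value at $z=v=w=0$. The block $(4,1)$ of $A^k$ is $\sum_{i=0}^{k-3}Z'^{\,k-3-i}zvwZ^i$.

Let $U$ be $P_0$ placed in the first block row. Let $V$ be $P_e$ placed in the fourth block row, where $e=(k-3)\bmod\ell$. For $i<\ell$ we have $Z^iP_0=P_i$ and $P_e^{\mathsf T}Z'^{\,k-3-i}=P_i^{\mathsf T}$. For $i\ge\ell$ we have $Z^iP_0=0$. Since $\ell-1\le k-3$,
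$$F(A)=\sum_{i<\ell}\operatorname{tr}(P_i^{\mathsf T}zvwP_i)=\operatorname{tr}(zvw).$$
Differentiating once in each block gives the claim. ∎

### 3.2 The lower bound

**Theorem 3.2.** *Let $n\ge18$, $k\ge3$, $h=\lfloor n/18\rfloor$ and $\ell=\min(k-2,3h)$. Suppose that an algorithm of cost $s$ computes, from $A\in\mathbb F^{n\times n}$, a realization of $A^k$ of order less than $h\ell/6$. Then $s\ge h^\omega/6$.*

For $k\le n$, the bound $h\ell/6$ exceeds $\varepsilon kn$ for an absolute constant $\varepsilon>0$.

*Proof.* The generic path computes matrices of rational functions $D,C,M,N$ that satisfy (2), with some order $W<h\ell/6$. Put $m=\lceil3h/\ell\rceil$. Then $3h\le\ell m\le6h$ and $Wm<h^2$. Take $U,V,A_*,F$ from Lemma 3.1 with $a=3h$.

Let $A_0$ be any point at which the program is defined and $M$ is invertible. Introduce the *constant* matrix $Y=M(A_0)^{-1}N(A_0)U$ and the residual $G=NU-MY$. By (2),
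$$A^kU=DU+CY+CM^{-1}G.$$
Let $g_1,\dots,g_{Wm}$ be the entries of $G$, and let $g_0=\operatorname{tr}(V^{\mathsf T}(DU+CY))$. Then
$$F=g_0+\sum_{i=1}^{Wm}\alpha_ig_i, \tag{3}$$
where the $\alpha_i$ are rational functions defined at $A_0$. The $\alpha_i$ may be expensive. However, each $g_i$ is a linear combination of values computed by the program, and $g_i(A_0)=0$ for $i\ge1$.

Choose a subspace $\mathcal K$ of codimension $Wm$ on which $dg_1,\dots,dg_{Wm}$ vanish at $A_0$. For $z,v,w\in\mathcal K$, differentiating (3) at $A_0$ gives
$$
\begin{aligned}
d^3F(z,v,w)={}&d^3g_0(z,v,w)+\sum_i\alpha_i\,d^3g_i(z,v,w)\\
&+\sum_i\bigl(d\alpha_i(z)\,d^2g_i(v,w)+d\alpha_i(v)\,d^2g_i(z,w)+d\alpha_i(w)\,d^2g_i(z,v)\bigr).
\end{aligned}
$$
The right-hand side belongs to the space $\mathcal C$ of Lemma 2.2. Hence $d^3F$ has rank at most $6s$ on $\mathcal K^3$.

Now consider the set of all matrices at which $d^3F$ has border rank at most $6s$ on $\mathcal K^3$, for some $\mathcal K$ of codimension $Wm$. It is closed by (F2), because $F$ is a polynomial. We have just shown that it is dense. So it contains $A_*$, with some subspace $\mathcal K_*$.

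Inside each of the three blocks of Lemma 3.1, keep the leading $3h\times3h$ submatrix. The intersection of $\mathcal K_*$ with each of these three spaces has codimension less than $h^2$ in it. On these intersections $d^3F$ is $\operatorname{tr}(zvw)$, and Lemma 2.1 yields $6s\ge h^\omega$. ∎

### 3.3 Preprocessing followed by dense products

A *dense method* first computes $n\times n$ matrices from $A$, by any algorithm. It then performs a sequence of steps, each of which multiplies a vector by one of these matrices or solves a nonsingular system with it. The input of each step, and the final result, are linear functions of $u$ and of earlier results, with coefficients independent of $A$. Each step is charged $n^2$ operations.

**Corollary 3.3.** *For $3\le k\le n$, a dense method for $A^ku$ has either $\Omega(k)$ steps or preprocessing cost $\Omega(n^\omega)$. Its total cost is therefore $\Omega(\min(kn^2,n^\omega))$.*

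*Proof.* The results of $t$ steps solve a nonsingular block triangular system of order $tn$. Its coefficients are affine combinations of precomputed entries. We thus obtain a realization of order $tn$ at no extra cost, and Theorem 3.2 applies. ∎

The plain iteration and the explicit computation of $A^k$ are both dense methods. The bound is therefore tight up to a factor $n^{o(1)}$.

**Remark 3.4.** Let $3\le k\le n/4$, and consider any algorithm of cost $s$ for $A^ku$. Apply Lemma 3.1 with $m=1$, $\ell=k-2$ and $a=\lfloor n/4\rfloor$, and fix $u=U$. By Lemma 2.2, $d^3F$ has rank at most $6s$ at generic points, hence border rank at most $6s$ at $A_*$. Thus $6s\ge\underline R(k-2,a,a)$. This gives the expected optimality of the exponent in [16] when $k$ is proportional to $n$. For small $k$ it only gives the cost of multiplying $A$ by $k$ unrelated vectors.

## 4 Saving a single round

We now allow more unknowns than the plain iteration uses, and ask only for fewer sequential steps. A *scheme* with $J$ rounds and width $W$ is a list of matrices $B_1,\dots,B_J$ with at most $W$ rows in total. It acts by
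$$y_0=u,\qquad y_j=B_j\,y_{<j},$$
where $y_{<j}$ is obtained by stacking $y_0,\dots,y_{j-1}$. The scheme *yields* $A^iu$ if, for all $u$, this vector is a linear function of $y_0,\dots,y_J$ with fixed coefficients independent of $A$. For example, Keller-Gehrig's doubling yields all $k$ iterates with $O(\log k)$ rounds and width $O(kn)$.

**Theorem 4.1.** *Let $1\le J<k$ and $kn\le W\le n^2/128$. Put $h=\lfloor n/4\rfloor$ and $m=\lfloor n^2/(128W)\rfloor$. Suppose that an algorithm of cost $s$ computes from $A$ a scheme with $J$ rounds and width $W$ that yields $A^ku$. Then*
$$2s\ge\underline R(h,h,q)\ge(h^2q)^{\omega/3},\qquad q=\lceil m/J\rceil.$$
*If the scheme yields all of $Au,\dots,A^ku$, then this holds with $q=\lceil m(k-J)/J\rceil$.*

A factorization of $A^k$ into $k-1$ matrices of size $n\times n$ is a scheme with $J=k-1$ and $W=kn$. For $2\le k\le n/128$, we get $q\ge n/(256k^2)$, so its cost is $\Omega(n^\omega/k^2)$. For all iterates, the inequality $k-J\ge k/(J+1)$ gives $q\ge n^{1-o(1)}$ whenever $J$ and $W/(kn)$ are $n^{o(1)}$.

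The proof has three parts. We attach a form of small rank to each round, degenerate the subspaces on which these forms are defined, and find a round whose form contains a matrix product.

### 4.1 One trilinear form per round

Let $U$ consist of the first $m$ columns of $I_n$; note that $km\le n$. Put $X_i=A^iU$, and let $Y_j$ be the result of round $j$ on the block $U$. Let $\Xi=(\mathbb F^{n\times m})^k$, with components indexed from $0$ to $k-1$. For $\xi,\lambda\in\Xi$ and $0\le i\le k$, define
$$\theta_A(\xi)_i=\sum_{r<i}A^{i-1-r}\xi_r,\qquad T_A(v,\xi,\lambda)=\sum_{i<k}\langle\lambda_i,\ v\,\theta_A(\xi)_i\rangle.$$
Define the following linear maps of $v\in\mathbb F^{n\times n}$:
$$\pi(v)=(vX_0,\dots,vX_{k-1}),\qquad \beta_j(v)=dB_j(v)\,Y_{<j}.$$
The product rule gives $dX_i(w)=\theta_A(\pi(w))_i$ and $dY_j(w)=\beta_j(w)+B_j\,dY_{<j}(w)$.

Fix a point $A$ at which the program is defined, $\pi$ is surjective, and each map $\Gamma_j=(\pi,\beta_1,\dots,\beta_j)$ has its generic rank. Surjectivity is a generic property, since $[X_0\ \cdots\ X_{k-1}]$ has full column rank when $A$ shifts coordinates by $m$. Set
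$$\mathcal K_j=\bigcap_{l\le j}\ker\beta_l,\qquad \mathcal W_j=\pi(\mathcal K_j),\qquad \mathcal V=\ker\Gamma_J.$$
The derivatives $dY_0,\dots,dY_j$ vanish on $\mathcal K_j$. The codimension of $\mathcal V$ is at most $(kn+W)m\le n^2/64<h^2$. We claim that:

* **(a)** $\mathcal W_0=\Xi$;
* **(b)** $\theta_A(\xi)_k=0$ for all $\xi\in\mathcal W_J$;
* **(c)** for $1\le j\le J$, the form $T_A$ has border rank at most $2s$ on $\mathcal V\times\mathcal W_{j-1}\times\mathcal W_j^\perp$.

Property (a) is the surjectivity of $\pi$. Property (b) holds because $dX_k$ vanishes on $\mathcal K_J$. If the scheme yields all iterates, then $dX_1,\dots,dX_k$ all vanish on $\mathcal K_J$. The triangular form of $\theta_A$ then gives $\mathcal W_J=0$.

For (c), take $\lambda\in\mathcal W_j^\perp$. The form $\langle\lambda,\pi(\cdot)\rangle$ vanishes on $\mathcal K_j$, so it equals $\sum_{l\le j}\langle\mu_l,\beta_l(\cdot)\rangle$ for some constant matrices $\mu_l$. Apply Lemma 2.3 to this relation among the rows of $\Gamma_j$. For $v\in\mathcal V$ and any $w$, we get
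$$T_A(v,\pi(w),\lambda)=\sum_{l\le j}\bigl\langle\mu_l,\ d^2B_l(v,w)\,Y_{<l}+dB_l(v)\,dY_{<l}(w)\bigr\rangle.$$
When $w\in\mathcal K_{j-1}$, the terms involving $dY_{<l}(w)$ vanish. What remains is a bilinear form in the space $\mathcal S$ of Lemma 2.2. This holds for each $\lambda$ in a basis of $\mathcal W_j^\perp$, so the left-hand side has rank at most $2s$ on $\mathcal V\times\mathcal K_{j-1}\times\mathcal W_j^\perp$. Composing with a linear section $\mathcal W_{j-1}\to\mathcal K_{j-1}$ of $\pi$ proves (c).

### 4.2 Degeneration to coordinate subspaces

Consider tuples $(\mathcal V,\mathcal W_0,\dots,\mathcal W_J)$ with the same dimensions as above. Call such a tuple *admissible for a matrix $A'$* if it satisfies (a)–(c) with $A'$ in place of $A$. This is a closed condition on the matrix and the tuple.

For $\tau\ne0$, let $\Delta_\tau\xi=(\tau^i\xi_i)_i$. Then
$$\theta_{\tau A}(\Delta_\tau\xi)_i=\tau^{i-1}\theta_A(\xi)_i,\qquad T_{\tau A}(v,\Delta_\tau\xi,\Delta_\tau^{-1}\lambda)=\tau^{-1}T_A(v,\xi,\lambda).$$
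So $\tau A$ has an admissible tuple for every $\tau\ne0$. By (F2), the zero matrix has one too. For the zero matrix, (b) says that $\xi_{k-1}=0$ on $\mathcal W_J$, and
$$T_0(v,\xi,\lambda)=\sum_{i=1}^{k-1}\langle\lambda_i,v\xi_{i-1}\rangle.$$

Let $g$ be invertible and upper triangular, let $H$ be an invertible diagonal $m\times m$ matrix, and let $\tau\ne0$. The maps $v\mapsto gvg^{-1}$ and $\xi_i\mapsto\tau^ig\xi_iH$, together with the dual action on $\lambda$, multiply $T_0$ by $\tau^{-1}$. They therefore preserve admissibility for the zero matrix. By (F3), we may assume that our tuple is fixed by all these maps.

The coordinates of $\Xi$ have distinct characters under the diagonal part of this group. Hence each $\mathcal W_j$ is a coordinate subspace. Write $(i,b)$ for column $b$ of $\xi_i$. Stability under $g$ shows that the coordinates of column $(i,b)$ that are free in $\mathcal W_j$ form an initial segment. Let $e_j(i,b)$ be its length.

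Since $\mathcal V$ has codimension less than $h^2$, it meets the span of the $E_{rc}$ with $3h<r\le4h$ and $c\le h$ nontrivially. These matrix units have distinct characters, so $\mathcal V$ contains one of them, say $E_{rc}$. Let $2h<r'\le3h$ and $h<c'\le2h$. Conjugation by $I+E_{r'r}$ shows that $E_{r'c}\in\mathcal V$. Conjugation by $I+E_{cc'}$ then shows that $E_{r'c'}\in\mathcal V$. Thus
$$\mathcal V\text{ contains all matrices supported on }(2h,3h]\times(h,2h]. \tag{4}$$

### 4.3 Finding a fast round

Say that $(i,b)$ is *settled at $j$* if $e_j(i,b)\le2h$. By (a), nothing is settled at $0$. Let $Q_j$ be the set of pairs $(i,b)$ with $i\ge1$ such that $(i,b)$ is settled at $j$ and $(i-1,b)$ is not settled at $j-1$.

Restrict the three arguments of $T_0$ as follows.

* The matrix $v$ is supported on the block in (4).
* The tuple $\xi$ is supported on rows $(h,2h]$ of the columns $(i-1,b)$, for $(i,b)\in Q_j$. Such tuples lie in $\mathcal W_{j-1}$.
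* The tuple $\lambda$ is supported on rows $(2h,3h]$ of the columns $(i,b)\in Q_j$. Such tuples lie in $\mathcal W_j^\perp$.

The restricted form is that of the product of an $h\times h$ matrix by an $h\times|Q_j|$ matrix. So (c) gives $2s\ge\underline R(h,h,|Q_j|)$.

By (b), each $(k-1,b)$ is settled at $J$. On the other hand $(k-1-J,b)$, which exists because $J<k$, is not settled at $0$. Lowering the first index and the round together, we find for each $b$ a pair $(i,b)$ in some $Q_j$. Hence $\sum_j|Q_j|\ge m$.

If the scheme yields all iterates, then $\mathcal W_J=0$, so all $km$ pairs are settled at $J$. The number of settled pairs increases by at most $m+|Q_j|$ from $j-1$ to $j$. Hence $\sum_j|Q_j|\ge(k-J)m$.

In both cases some $|Q_j|$ is at least $q$. With (F1), this proves Theorem 4.1. ∎

## 5 Homogeneous circuits and streaming

This section treats two standard models in which the algorithm need not separate into a preprocessing phase and a vector phase.

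### 5.1 Homogeneous noncommutative circuits

Regard the entries of $A$ and $u$ as noncommuting variables of degree one. A *homogeneous circuit* starts from these variables. It forms linear combinations of earlier values of equal degree, and products of two earlier values. Examples are the plain iteration, repeated squaring with any bilinear matrix multiplication algorithm, and their combinations.

**Theorem 5.1.** *Let $n\ge3$, $k\ge2$ and $h=\lfloor n/3\rfloor$. A homogeneous noncommutative circuit for $A^ku$ has at least $\min((k-1)h^2,h^\omega)$ products.*

*Proof.* Suppose that there are $s<(k-1)h^2$ products. For some $t\in\{1,\dots,k-1\}$, fewer than $h^2$ of them have a right factor of degree $t+1$.

Let $v,w$ be matrices and $z$ a vector, all with commuting entries. We assign values to the variables at each *place* $0,1,2,\dots$. At place $0$, set $u=z$ and $A=0$. At all other places set $u=0$. Set $A=w$ at place $t$, $A=v$ at place $t+1$, and $A=I$ at the remaining places.

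For homogeneous $f$, let $f[i]$ be obtained by evaluating the letters of each word, from right to left, at places $i,i+1,\dots$. It is linear in each of $z,w,v$ whose place it covers, and independent of the others. We have
$$(fg)[i]=f[i+\deg g]\;g[i],\qquad (A^ku)[0]=vwz.$$

Let $\mathcal V$ be the common kernel of the linear forms $f[t+1]$ in $v$, over the products $fg$ with $\deg g=t+1$. Its codimension is less than $h^2$. Let $\mathcal S$ be spanned by the forms $f[t+1]\,g[t+1-\deg g]$, over the products $fg$ with $\deg g\le t$. These are at most $s$ bilinear forms in $(v,w)$, each of rank at most one.

We first claim that if $i\ge1$, and a computed value evaluated from place $i$ covers both $t$ and $t+1$, then the result lies in $\mathcal S$. This follows by induction along the circuit. In a product, either one factor covers both places and the other is constant, or the factors meet between $t$ and $t+1$ and give a generator of $\mathcal S$.

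We next claim that, for $v$ restricted to $\mathcal V$, every computed value of degree at least $t+2$ evaluated from place $0$ lies in $\sum_bz_b\mathcal S$. Again only a product $fg$ needs checking. Put $e=\deg g$.

* If $e\ge t+2$, then $f[e]$ is constant and induction applies to $g$.
* If $e=t+1$, then $f[e]$ vanishes on $\mathcal V$.
* If $e\le t$, then $g[0]$ is a linear form in $z$, and $f[e]\in\mathcal S$ by the first claim.

Applied to the outputs, this shows that every entry of $vw$ agrees with an element of $\mathcal S$ when $v\in\mathcal V$. So matrix multiplication restricted to $v\in\mathcal V$ has rank at most $s$. Lemma 2.1, applied to the leading $3h\times3h$ blocks, gives $s\ge h^\omega$. ∎

### 5.2 Passes over the matrix

A *streaming algorithm* knows $u$ and reads the rows of $A$ in order, $p$ times. It retains at most $S$ field elements from one row to the next, and its output is write-only. The number of field operations and zero tests is unrestricted.

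**Theorem 5.2.** *Let $2\le c\le n$ and $\nu=\lfloor n/c\rfloor$. If a streaming algorithm computes $A^ku$ and $pS+(k+1)n\le\nu^2/4$, then $p\ge k-(k-1)/c$.*

For $k+1\le n/72$, the choice $c=2$ gives $p\ge\min(k/2,\ n^2/(72S))$. For $2\le k\le n^{1/3}/4$, the choice $c=k$ shows that using $k-1$ passes requires $S=\Omega(n^2/k^3)$. In comparison, $k$ passes need only $O(n)$ memory.

*Proof.* Fix $u\ne0$ and put $x_t=A^tu$. The hypothesis implies $k<n$. Split the rows into consecutive bands $1,\dots,c$, each with at least $\nu$ rows. The computation consists of $pc$ turns, and turn $j$ reads the band congruent to $j$ modulo $c$.

Let $y_j$ list the memory after turn $j$, together with the outputs written during that turn. On the generic path, $y_j$ is a rational function of $y_{j-1}$ and of the current band. Let $\beta_j$ be its partial derivative with respect to that band, viewed as a linear map on $\mathbb F^{n\times n}$. By the chain rule, if $\beta_l(w)=0$ for all $l\le j$, then $dy_l(w)=0$ for all $l\le j$.

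Fix a point $A$ at which the program is defined, $x_0,\dots,x_{k-1}$ are independent, and the finitely many maps $\Gamma$ below have their generic ranks. Let $\mathcal E_b$ be the space of matrices supported on band $b$. For $t<k$, define
$$\mathcal Z_j(t,b)=\{\,wx_t:\ w\in\mathcal E_b,\ \ wx_i=0\text{ for }i<t,\ \ \beta_l(w)=0\text{ for }l\le j\,\}.$$
Call $(t,b)$ *open at $j$* if this space has dimension at least $\nu/2$.

We claim that if $(t,b)$ is open at $j$ and $t+1<k$, then $(t+1,b')$ is open at $j$ for every $b'\ne b$. Suppose not. Then the vectors supported on band $b'$ and orthogonal to $\mathcal Z_j(t+1,b')$ form a space $\Lambda$ of dimension greater than $\nu/2$. Let $\Gamma$ send $v\in\mathcal E_{b'}$ to the vectors $vx_0,\dots,vx_{t+1}$ and the $\beta_l(v)$, for the turns $l\le j$ that read band $b'$. Its rank is at most $kn+pS+n\le\nu^2/4$.

For $\lambda\in\Lambda$, the form $\lambda^{\mathsf T}vx_{t+1}$ vanishes on the common kernel of the other components of $\Gamma$. It is therefore a linear combination of them. We differentiate this relation along any $w$ allowed in the definition of $\mathcal Z_j(t,b)$. The maps $\beta_l$ occurring in $\Gamma$ depend only on $y_{l-1}$ and on band $b'$, and both are stationary along $w$. Also $dx_i(w)=0$ for $i\le t$, and $dx_{t+1}(w)=wx_t$. Lemma 2.3 thus gives
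$$\lambda^{\mathsf T}v\,\zeta=0\qquad\text{for all }\lambda\in\Lambda,\ \zeta\in\mathcal Z_j(t,b),\ v\in\ker\Gamma.$$
These forms in $v$ span a space of dimension greater than $\nu^2/4$. This contradicts the bound on the rank of $\Gamma$ and proves the claim.

Every pair is open at $0$. The spaces $\mathcal Z_j(t,b)$ decrease with $j$, and change only at turns that read band $b$. Let $\kappa(t,b)$ be the first turn at which $(t,b)$ is not open. Since $x_k$ is output, and $dx_k(w)=wx_{k-1}$ when $wx_i=0$ for all $i<k-1$, we have $\mathcal Z_{pc}(k-1,b)=0$. Hence $\kappa(k-1,b)\le pc$. The claim shows that all the $\kappa(t,b)$ are finite, and that $\kappa(t+1,b')\ge\kappa(t,b)$ for $b'\ne b$.

Now $\kappa(t,b)\equiv b\pmod c$. Choose bands $b_0=c$ and $b_{t+1}\equiv b_t-1\pmod c$. Then $\kappa(0,b_0)\ge c$ and $\kappa(t+1,b_{t+1})\ge\kappa(t,b_t)+c-1$. Therefore $pc\ge c+(k-1)(c-1)$. ∎

*Tightness for generic matrices.* The matching algorithm is the block Wiedemann method [9]. Let $1\le m\le n$ and $d=\lceil n/m\rceil$. Take $U,V\in\mathbb F^{n\times m}$ of full rank, where $u\ne0$ is the first column of $U$. Let $K$ consist of the first $n$ columns of $[U\ AU\ \cdots]$. Let $L$ consist of the first $n$ rows of the stack $V^{\mathsf T},V^{\mathsf T}A,\dots$. Each is invertible when $A$ is a shift in a suitable basis, so both are invertible for generic $A$.

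In $2d$ passes, compute and store $V^{\mathsf T}A^iU$ for $i<2d$. These $O(nm)$ elements contain all entries of $LK$ and $LAK$. They determine $K^{-1}A^ku$, which is the first column of $((LK)^{-1}LAK)^k$. Multiplying this vector by $K$ takes $d$ more passes, by Horner's rule. Thus $3\lceil n/m\rceil$ passes and $O(nm)$ memory suffice.

Theorem 5.2 uses only the generic path, so it also applies to algorithms that are correct only for generic $A$. For such inputs, with $k+1\le n/72$ and $S$ at least a suitable constant times $n$, the optimal number of passes is $\Theta(\min(k,\lceil n^2/S\rceil))$.
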